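# MODEL SELECTION IN VALIDATION SAMPLING: A CONDITIONAL COMPUTATIONAL THRESHOLD FOR GAUSSIAN SURROGATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The asymptotic likelihood-based LASSO of Leng and Leung (2011) brings surrogate data into model selection through a fast algorithm. We ask how far any fast algorithm can go when the dimension $p$ is large. The setting is a linear model with independent Gaussian covariates and $d$ nonzero standardized coefficients of size at least $a$. The surrogates are Gaussian, their relation to the covariates is known, and they identify the model with margin $\kappa$. Given a large non-validation sample, exhaustive search needs no validated subjects. We show that $(2+\epsilon)a^{-2}\log(1/\kappa)$ validated subjects permit selection in polynomial time, however large $p$ is, when $\kappa\to0$ and $d=\kappa^{-o(1)}$. When $1/\kappa$ and $p$ are polynomially related, this order is optimal under the randomized exponential time hypothesis, and the constant 2 is optimal under a hardness hypothesis for planted $d$-SUM. Both lower bounds allow unlimited surrogate data. For unrestricted $d$, under a sparse eigenvalue condition, a LASSO with exponential weights succeeds with the constant 4. Without any hardness hypothesis, 4 is the best constant for a LASSO fitted to the surrogates with penalties ordered by the validation estimates.

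*Key words and phrases:* Adaptive LASSO, computational lower bound, side information, surrogate covariates, validation sampling.

## 1. Introduction

In a validation study, an expensive covariate vector $\mathbf x\in\mathbb R^p$ is measured on $n$ subjects. The response and a cheap surrogate $\tilde{\mathbf x}$ are recorded on these subjects and on $N$ others. Chen and Chen (2000) combined the two samples by regression estimation. Leng and Leung (2011) placed that estimator in an adaptive LASSO (Zou (2006)) with a quadratic loss. For fixed $p$, their asymptotic likelihood-based LASSO (ALL) selects consistently and has the best weight matrix in its class. They stressed its speed, and left high dimensional data as a further problem.

Speed and the saving of validated subjects do not conflict when $p$ is fixed. We show that they do when $p$ grows. Suppose that a few coefficients have a small size $a$ and the rest vanish. The validation sample alone needs $n\approx2a^{-2}\log p$ (Wang, Wainwright and Ramchandran (2010)). If the surrogates identify the model and $N$ is large, exhaustive search works with $n=0$ (Wainwright (2009)). The question is where a fast method falls between these extremes.

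Existing theory does not settle this. Fast methods for error-prone covariates assume restricted eigenvalue conditions that are stronger than identifiability (Loh and Wainwright (2012)). Without such conditions sparse regression can be hard; see Natarajan (1995), Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), Har-Peled, Indyk and Mahabadi (2018), Gao and Aragam (2025), and Lin, Mirrokni and Woodruff (2026). Those lower bounds do not give the algorithm a validation sample, which carries direct evidence about every coefficient. Chandrasekaran, Meka and Stavropoulos (2025) gave a fast method for arbitrary designs, but for prediction and random supports.

Side information has also been studied. Weighted $L_1$ minimization benefits from a support estimate of size comparable to that of the model (Friedlander et al. (2012)). In our setting, the null covariates that look as good as the true ones in the validation sample can outnumber them arbitrarily. Closest in spirit is the work of Azar and Nadler (2024) on sparse Gaussian mixtures. They screened with labelled data before using unlabelled data, and gave low-degree evidence for a computational barrier.

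For Gaussian data with independent covariates and a known surrogate mechanism, our answer is that $\log p$ is replaced by $\log(1/\kappa)$, where $\kappa$ is the margin by which the surrogates identify the model. For small models, a screened forward search works just above
$$n=2a^{-2}\log(1/\kappa).$$
Below this level, no polynomial-time method works on all instances unless planted $d$-SUM is much easier than is now known. We also find the best penalty weights for models of arbitrary size. They decrease exponentially in the validation estimate, whereas those of ALL are reciprocals.

Section 2 describes the model and the hardness hypotheses. Two selectors are defined in Section 3. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2. Background

### 2.1. The surrogate model

We write $\|\cdot\|$ for the Euclidean or operator norm, and $C$ for a sufficiently large absolute constant. Let $p\ge2$ and
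$$\mathbf x\sim N(0,I_p),\qquad y=\mathbf x'\beta^0+\varepsilon,\qquad \tilde{\mathbf x}=R\mathbf x+\mathbf e. \tag{2.1}$$
Here $\|\beta^0\|<1$, and $R$ is a known $q\times p$ matrix with $\|R\|\le1$. The errors $\varepsilon\sim N(0,1-\|\beta^0\|^2)$ and $\mathbf e\sim N(0,I_q-RR')$ are independent of $\mathbf x$ and of each other. Thus $y$ and $\tilde{\mathbf x}$ are standardized. Every jointly Gaussian surrogate with nondifferential error has this form after whitening, and the singular values of $R$ are the canonical correlations.

The validation sample $V$ has $n$ independent observations on $(y,\mathbf x,\tilde{\mathbf x})$. An independent non-validation sample $\bar V$ has $N$ observations on $(y,\tilde{\mathbf x})$. The support $\mathcal A$ of $\beta^0$ has size $d\ge1$, and $|\beta_j^0|\ge a$ on $\mathcal A$. Put $\gamma^0=R\beta^0$, $\hat n=\sum_Vy_i^2$, $\hat N=\sum_{\bar V}y_i^2$, and
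$$z=\hat n^{-1/2}\sum_{i\in V}\mathbf x_iy_i,\qquad \bar\gamma=\hat N^{-1}\sum_{i\in\bar V}\tilde{\mathbf x}_iy_i.$$
The vector $z$ is a rescaled validation estimate of $\beta^0$. Given the responses, $z$ and $\bar\gamma$ are independent, with
$$z\sim N(\hat n^{1/2}\beta^0,\ I-\beta^0\beta^{0\prime}),\qquad \bar\gamma\sim N\{\gamma^0,\ (I-\gamma^0\gamma^{0\prime})/\hat N\}. \tag{2.2}$$
In particular, the $z_j$ with $j\notin\mathcal A$ are independent standard normals, independent of $z_{\mathcal A}$.

Let $R_j$ be column $j$ of $R$, and let $P_U$ project onto the span of $\{R_j:j\in U\}$. We use two identifiability conditions.

**(M)** $\|(I-P_U)\gamma^0\|^2\ge\kappa\|\beta^0_{\mathcal A\setminus U}\|^2$ whenever $|U|\le d$.

**(E)** $\|Rv\|^2\ge\kappa\|v\|^2$ whenever $v$ has at most $2d$ nonzero entries.

The sparse eigenvalue condition (E) implies the margin condition (M). We take $d$, $a$ and $\kappa\in(0,1]$ as known.

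### 2.2. The ALL estimator

ALL minimizes $(\beta-\bar\beta)'\Sigma_n^{-1}(\beta-\bar\beta)+\lambda\sum_j|\beta_j|/|\bar\beta_j|$, where $\bar\beta$ is the Chen-Chen estimator and $\Sigma_n$ estimates its asymptotic covariance $\Sigma$. In (2.1) with $\beta^0=0$, we have $\Sigma=I-(1-\rho)R'R$, where $\rho$ is the validation fraction. If $R$ has orthonormal rows, then $\Sigma^{-1}=I+(\rho^{-1}-1)R'R$. For small $\rho$, the dominant part of this loss depends on $\beta$ only through $R\beta$. This is the regime we study.

### 2.3. Hardness hypotheses

The first hypothesis is the randomized exponential time hypothesis.

**(H1)** For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

We use the following consequence of the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the isolation theorem of Calabro et al. (2008). Under (H1) there is $c_0>0$ such that no randomized algorithm running in time $O(2^{c_0m})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula with $m$ clauses.

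The second hypothesis concerns a version of the planted $d$-SUM problem studied by Agrawal et al. (2024). The input consists of independent uniform residues $\xi_1,\ldots,\xi_r$ modulo $r^{Kd}$, together with the residue $\sum_{i\in J}\xi_i$ for an independent uniform $d$-subset $J$. The task is to find $J$.

**(H2)** For each integer $K\ge2$ there is $c_K>0$ such that, for every sufficiently large fixed $d$, every randomized algorithm running in time $O(r^{c_Kd})$ finds $J$ with probability below $1/4$ for all large $r$.

The fastest algorithms known to us take time about $r^{d/2}$, so any $c_K<1/2$ is plausible.

## 3. Two Selectors

### 3.1. Screened forward search

Fix $t\ge0$ and an integer $B\ge1$, and retain the set $H=\{j:|z_j|\ge t\}$. Grow a tree of models from the empty model. At a node $U$ with $|U|<d$, give each $j\in H\setminus U$ the score
$$|R_j'(I-P_U)\bar\gamma|.$$
The children of $U$ are the sets $U\cup\{j\}$ for the $B$ highest scores, or for all available $j$ if there are fewer. Ties favour the smaller index. Among the nodes of size $d$, return one minimizing $\|(I-P_U)\bar\gamma\|$; if there is none, return the empty model.

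The cost is $O(dB^d)$ least squares fits. For $B=1$, this is marginal screening (Fan and Lv (2008)) on $V$, followed by forward selection on $\bar V$. The screening is mild, and $H$ may be far larger than $d$.

### 3.2. The exponentially weighted LASSO

For $\delta\in(0,1)$, put
$$\nu^2=4\log\frac{81}{\kappa\delta^2},\qquad \lambda=\frac{\delta\kappa^{5/4}a}{13\sqrt d},\qquad \lambda_j=\lambda\exp\Big\{\frac{\nu(\nu-|z_j|)_+}{4}\Big\}.$$
Let $\check\beta$ be any minimizer of
$$\tfrac12\|\bar\gamma-R\beta\|^2+\sum_{j=1}^p\lambda_j|\beta_j|, \tag{3.1}$$
and select $\{j:|\check\beta_j|>a/2\}$. This requires one convex quadratic program. Apart from truncation and scaling, $\lambda_j$ is a normal likelihood ratio raised to the power $-1/4$.

## 4. Theoretical Properties

**Theorem 1.** (Sufficient validation size) *Assume (M), let $\delta\in(0,1)$, and take $t^2=2[\log\{16d^2/(\kappa B\delta)\}]_+$. If*
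$$\sqrt n\,a\ge t+4\sqrt{\log(d/\delta)},\qquad N\ge\frac{C\log p}{\kappa^2a^2},$$
*then the screened forward search returns $\mathcal A$ with probability at least $1-3\delta-C/p$.*

Suppose that $p\to\infty$, $\kappa\to0$ and $d=\kappa^{-o(1)}$, and take $\delta=1/\log(1/\kappa)$. With $B=1$, the search is consistent when $na^2\ge(2+\epsilon)\log(1/\kappa)$. If only $na^2\ge2\phi\log(1/\kappa)$, with $\phi\in(0,1)$, it is consistent with $B=\lceil\kappa^{-(1-\phi+\epsilon)}\rceil$.

The next result removes $d$ from the condition on $na^2$.

**Theorem 2.** (Arbitrary model size) *Assume (E). If*
$$\sqrt n\,a\ge\nu+2\sqrt{\log(1/\delta)},\qquad N\ge\frac{Cd\log p}{\delta^2\kappa^{5/2}a^2},$$
*then the exponentially weighted LASSO selects $\mathcal A$ with probability at least $1-3\delta-C/p$.*

Thus $na^2\ge(4+\epsilon)\log(1/\kappa)$ suffices as $\kappa\to0$, for every $d$. For fixed $\kappa$ and $\delta$, a bounded value of $na^2$ suffices, although thresholding $z$ would then misclassify a fixed proportion of the true or the null covariates.

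We now turn to lower bounds. The first needs no hardness hypothesis. Consider the objective functions
$$\ell(R\beta)+\sum_j\lambda_j|\beta_j|, \tag{4.1}$$
where the differentiable loss $\ell$ and the penalties $\lambda_j>0$ may depend on $R$, $\gamma^0$ and all the data. Call the penalties *ordered* if $|z_j|>|z_k|$ implies $\lambda_j\le\lambda_k$. Call them *reciprocal* if $\lambda_j\propto1/|z_j|$.

**Theorem 3.** (Optimality of the weights) *There is an absolute constant $c>0$ with the following property. Fix $\epsilon\in(0,4)$, let $a=\kappa\to0$, and consider either*

*(i) ordered penalties with $na^2\le(4-\epsilon)\log(1/\kappa)$, or*

*(ii) reciprocal penalties with $na^2\le c/\kappa$.*

*There are models (2.1) satisfying (E) in which, for every $N$ and with probability tending to one, every minimizer of every such objective (4.1) omits a member of $\mathcal A$.*

The remaining bounds apply to all algorithms. A *selector* receives $d,a,\kappa,R$, the validation pairs $(y_i,\mathbf x_i)$, and the exact vector $\gamma^0$. From these it can simulate the surrogates in $V$ and any number of non-validation observations, so this corresponds to $N=\infty$. It reads the data to $p$ binary places. Our reductions draw normal variates and evaluate exponentials. Doing so to polynomial precision changes the law of the selector's input by at most $2^{-p}$ in total variation, and we omit this error.

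For fixed integers $b,d\ge1$, let $\mathcal F(b,d)$ be the family of models in which $1/\kappa\ge2$ is an integer,
$$p=\kappa^{-b},\qquad q\le p,\qquad a=1/\lceil\log(1/\kappa)\rceil,\qquad \beta^0=a\mathbf 1_{\mathcal A},$$
and $R$ has rational entries with numerators and denominators at most $p$ in absolute value. A selector *succeeds* on a subfamily if, for all small $\kappa$, it returns $\mathcal A$ with probability at least $1/2$ in each of its models.

**Theorem 4.** (Order of the threshold) *Assume (H1). There is $c>0$ such that, for every $b$ and all sufficiently large $d$, no selector with $n=\lfloor ca^{-2}\log(1/\kappa)\rfloor$ and running time $O(\kappa^{-cd})$ succeeds on the models in $\mathcal F(b,d)$ that satisfy (M).*

**Theorem 5.** (Sharp constant) *Assume (H2), and fix $\phi\in(0,1)$ and $\epsilon\in(0,1-\phi)$. There is $K$ such that, for every $b$ and all sufficiently large $d$, no selector with*
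$$n=\lfloor2\phi a^{-2}\log(1/\kappa)\rfloor\quad\text{and running time}\quad O\big(\kappa^{-c_K(1-\phi-\epsilon)d}\big)$$
*succeeds on the models in $\mathcal F(b,d)$ that satisfy (E).*

**Remark 1.** A polynomial-time selector runs in time $p^{O(1)}$, with an exponent independent of $d$. Theorems 4 and 5 exclude such selectors, because $d$ can be arbitrarily large. Under (H2), Theorems 1 and 5 therefore place the polynomial-time threshold for these families at $n=2a^{-2}\log(1/\kappa)$. With a fraction $\phi$ of this sample, the exponent of $1/\kappa$ in the running time is, for large $d$, roughly between $c_K(1-\phi)d$ and $(1-\phi)d$.

**Remark 2.** Take $b=1$. Thresholding $z$ is consistent when $na^2\ge(2+\epsilon)\log p$, and uses no surrogates. Under (H2), unlimited surrogate data cannot save a fast method any fixed percentage of these subjects in the worst case. Yet Lemma 1 below shows that exhaustive search needs none of them once $N\ge Cp\,a^{-2}\log p$.

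## 5. Conclusion

Validated subjects can be needed for computation even when they are not needed for identification. In model (2.1), the number needed is governed by the margin of the surrogates rather than by the dimension. For a LASSO fitted to the surrogates, replacing reciprocal by exponential weights lowers the worst-case requirement on $na^2$ from at least order $1/\kappa$ to about $4\log(1/\kappa)$.

The upper bounds use a known $R$ and independent Gaussian covariates, and we do not claim that their conditions on $N$ are optimal. Theorems 4 and 5 are conditional, and have $\kappa$ polynomially small in $p$. Theorem 3 does not cover penalties rescaled by the columns of $R$, or losses that retain a validation term as ALL does. Finally, consider the best constant that a polynomial-time selector can guarantee under (E), uniformly in $d$. Under (H2) it lies between 2 and 4, and we have not determined it.

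## Appendix: Proofs

Write $\zeta=\bar\gamma-\gamma^0$. We use the bound $\Pr(\chi_m^2\le m-2\sqrt{mu})\le e^{-u}$ of Laurent and Massart (2000). Since $a<1$, it gives
$$\Pr\big\{\hat n^{1/2}a<\sqrt n\,a-2\sqrt{\log(1/\delta)}\big\}\le\delta,\qquad \Pr(\hat N<N/2)\le e^{-N/16}. \tag{A.1}$$

The following lemma is the usual analysis of best subset selection; compare Wainwright (2009).

**Lemma 1.** *Assume (M) and $N\ge C\log p/(\kappa a^2)$. With probability at least $1-C/p$, every $U$ with $|U|\le d$ and $k=|\mathcal A\setminus U|\ge1$ satisfies*
$$\max\big\{\|(P_{U\cup\mathcal A}-P_U)\zeta\|,\ \|(P_{U\cup\mathcal A}-P_{\mathcal A})\zeta\|\big\}\le a\sqrt{\kappa k}/3. \tag{A.2}$$
*On this event, $\mathcal A$ is the unique minimizer of $\|(I-P_U)\bar\gamma\|$ over $|U|\le d$.*

**Proof.** There are at most $p^{2k}$ such sets for each $k$, and both projections have rank at most $k$. For a projection $\Pi$ of rank at most $k$, (2.2) gives $E\exp(\hat N\|\Pi\zeta\|^2/4)\le2^{k/2}$. Hence
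$$\Pr(\hat N\|\Pi\zeta\|^2>16k\log p)\le2^{k/2}p^{-4k}.$$
A union bound and (A.1) prove (A.2). Next,
$$\|(I-P_U)\bar\gamma\|^2-\|(I-P_{\mathcal A})\bar\gamma\|^2=\|(P_{U\cup\mathcal A}-P_U)\bar\gamma\|^2-\|(P_{U\cup\mathcal A}-P_{\mathcal A})\zeta\|^2.$$
By (M) and (A.2), the first norm on the right is at least $2a\sqrt{\kappa k}/3$, so the difference is positive. ∎

**Proof of Theorem 1.** With probability at least $1-C/p$, both (A.2) and
$$\max_j|R_j'(I-P_{\mathcal A})\zeta|\le\kappa a/6 \tag{A.3}$$
hold. For (A.3), use (A.1) and the fact that each variable is conditionally normal with variance at most $1/\hat N$. Fix a non-validation sample with these properties.

Define a path from $\emptyset$ to $\mathcal A$ by always adding the remaining member of $\mathcal A$ with the highest score, using the same rule for ties. This path does not depend on $V$. Let $U$ be a node on it with $k=|\mathcal A\setminus U|\ge1$, and put
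$$v=(I-P_U)\gamma^0,\qquad \tilde v=(P_{\mathcal A}-P_U)\bar\gamma.$$
By (M) and (A.2), $\|\tilde v-v\|\le\|v\|/3$, so $\tilde v'v\ge\|\tilde v\|\|v\|/2$. Also $\tilde v'v=\sum_{j\in\mathcal A\setminus U}\beta^0_jR_j'\tilde v$, and the score of $j\in\mathcal A$ equals $|R_j'\tilde v|$. As in the standard analysis of greedy selection (Das and Kempe (2011)), the largest score $s$ in $\mathcal A\setminus U$ therefore satisfies
$$s\ge\frac{\tilde v'v}{\sqrt k\,\|\beta^0_{\mathcal A\setminus U}\|}\ge\frac{\|\tilde v\|}{2}\sqrt{\frac\kappa k}\ge\frac{\kappa a}{3}.$$
By (A.3), a null covariate with score at least $s$ has $|R_j'\tilde v|\ge s/2$. Since $\|R'\tilde v\|\le\|\tilde v\|$, there are at most $16k/\kappa$ such competitors.

Each competitor belongs to $H$ with probability at most $e^{-t^2/2}$. By Markov's inequality, the probability that some node on the path has $B$ or more competitors in $H$ is at most $16d^2e^{-t^2/2}/(\kappa B)\le\delta$.

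By (A.1), $\hat n^{1/2}a\ge t+\{2\log(d/\delta)\}^{1/2}$ except with probability $\delta$. In that case $\mathcal A\subset H$ except with probability $\delta$. Outside these exceptional events, the whole path belongs to the tree. Lemma 1 then shows that the search returns $\mathcal A$. ∎

**Proof of Theorem 2.** Put $g=R'\zeta$. By (A.1) and the normal tail bound,
$$\hat n^{1/2}a\ge\nu,\qquad \max_j|g_j|\le\lambda/2,$$
except with probability $\delta+C/p$. Condition on a non-validation sample and validation responses with these properties. Then $|g_j|\le\lambda_j/2$ for every $j$.

*Step 1: an auxiliary problem.* Up to a constant, (3.1) equals $\frac12\|R(\beta^0-\beta)\|^2-g'\beta+\sum\lambda_j|\beta_j|$. Put $\tau=a\sqrt\kappa/2$. Let $h(v)=\|v\|^2/2$ for $\|v\|\le\tau$, and $h(v)=\tau\|v\|-\tau^2/2$ otherwise. Its gradient is the projection onto the ball of radius $\tau$. Consider the convex, coercive function
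$$h\{R(\beta^0-\beta)\}-g'\beta+\sum_j\lambda_j|\beta_j|. \tag{A.4}$$
Write $\theta=\nabla h\{R(\beta^0-\beta)\}$ and $s_j=g_j+R_j'\theta$. A vector $\beta$ minimizes (A.4) if and only if
$$|s_j|\le\lambda_j,\qquad s_j\beta_j=\lambda_j|\beta_j|\qquad\text{for all }j. \tag{A.5}$$
For two minimizers $\beta$ and $\beta^*$, the projection inequality and (A.5) give
$$\|\theta-\theta^*\|^2\le(\theta-\theta^*)'R(\beta^*-\beta)=\sum_j(s_j-s_j^*)(\beta_j^*-\beta_j)\le0.$$
Thus $\theta$ is unique. Every minimizer is supported on $\mathcal A\cup T$, where $T=\{j\notin\mathcal A:|s_j|=\lambda_j\}$.

*Step 2: the size of $T$.* We use a leave-one-out count, in the manner of the sampling lemma of Gärtner and Welzl (2001). For $j\notin\mathcal A$, let $\theta^{(j)}$ be the corresponding unique vector when $\beta_j$ is constrained to be zero. Then $u_j=2|R_j'\theta^{(j)}|$ is independent of $\lambda_j$.

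If $\lambda_j>u_j$, a constrained minimizer satisfies (A.5) with $|s_j|<\lambda_j$, so $j\notin T$. Furthermore,
$$\min(\lambda_j,u_j)\le2|R_j'\theta|.$$
Indeed, $j\in T$ implies $2|R_j'\theta|\ge\lambda_j$, while $j\notin T$ implies $\beta_j=0$ and hence $\theta=\theta^{(j)}$.

Let $\Lambda$ have the distribution of a null penalty and be independent of everything else. Since $\Lambda$ and $\lambda_j$ are exchangeable given $u_j$,
$$\Pr(j\in T)\le\Pr(\lambda_j\le u_j)\le2\Pr\{\Lambda\le\min(\lambda_j,u_j)\}\le8E(\Lambda^{-2})\,E(R_j'\theta)^2.$$
Summing over $j$ and using $\|R'\theta\|\le\tau$ gives $E|T|\le8\tau^2E(\Lambda^{-2})$.

*Step 3: moments of the weights.* For standard normal $Z$,
$$E(\Lambda^{-2})\le\lambda^{-2}Ee^{\nu(|Z|-\nu)/2}\le2\lambda^{-2}e^{-3\nu^2/8}.$$
For $j\in\mathcal A$, the variable $z_j$ has absolute mean at least $\nu$ and variance at most one. Hence $E\lambda_j^2\le\lambda^2(1+e^{\nu^2/8})\le2\lambda^2e^{\nu^2/8}$. Substituting $e^{\nu^2/8}=9/(\delta\sqrt\kappa)$ yields
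$$E|T|\le\frac{676}{729}\,\delta d,\qquad E\sum_{j\in\mathcal A}\lambda_j^2\le\frac{162}{169}\,\delta\Big(\frac{\kappa a}{3}\Big)^2.$$
Except with probability $2\delta$, therefore, $|T|\le d$ and $\sum_{\mathcal A}\lambda_j^2<(\kappa a/3)^2$.

*Step 4: return to the LASSO.* On this event, let $\beta$ minimize (A.4), and put $\Delta=\beta^0-\beta$. Condition (E) applies to $\Delta$. By (A.5), $(s_j-g_j)\Delta_j\le0$ for $j\notin\mathcal A$. If $\Delta\ne0$, it follows that
$$\|\theta\|\,\|R\Delta\|=\sum_j(s_j-g_j)\Delta_j\le\frac32\sum_{j\in\mathcal A}\lambda_j|\Delta_j|<\frac{\kappa a}{2}\|\Delta\|\le\tau\|R\Delta\|.$$
So $\|\theta\|<\tau$, which also holds if $\Delta=0$. Consequently $\|R\Delta\|<\tau$ and $\|\Delta\|<a/2$.

Near $\beta$, the convex functions (3.1) and (A.4) differ by a constant, so $\beta$ minimizes (3.1). All minimizers of (3.1) have the same fitted vector $R\beta$ and the same objective value. They therefore all minimize (A.4), and lie at distance less than $a/2$ from $\beta^0$. Thresholding at $a/2$ gives $\mathcal A$. ∎

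**Proof of Theorem 3.** Take $d=\lceil1/\kappa\rceil$, $\beta^0=a\mathbf 1_{\mathcal A}$, and $q=\lceil128d\log(ep/d)\rceil$. The values of $p$ and of a scale $\omega\ge1$ are chosen below. Since $\|\beta^0\|\to0$ and $E(\hat n^{1/2}-n^{1/2})^2\le2$, (2.2) shows that the law of $z$ is within $o(1)$ of $N(\sqrt n\beta^0,I)$ in total variation. We work under the latter law.

Let $G$ be a $q\times p$ matrix of independent $N(0,1/q)$ entries, independent of $z$. Put $R_j=2\sqrt\kappa\,G_j$ on $\mathcal A$, and $R_j=2\omega\sqrt\kappa\,G_j$ elsewhere. Let $S\subset\mathcal A$, and let $T$ be a set of $16q$ null indices, both determined by $z$.

The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie in $\sqrt m\pm(\sqrt k+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek (2001)). With a union bound, the following hold with probability tending to one:

- any $2d$ columns of $G$ have singular values in $[1/2,3/2]$, so $R$ satisfies (E);
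- $\|R\|\le2\omega\sqrt\kappa\,(2+\sqrt{p/q})$;
- $\|G_T'\theta\|\ge2\|\theta\|$ for every $\theta$.

By Fubini's theorem, we can fix $G$ so that the first two hold and the third has probability tending to one over $z$.

Suppose that a minimizer $\beta$ of (4.1) is nonzero throughout $\mathcal A$. For $\theta=\nabla\ell(R\beta)$, we have $|R_j'\theta|=\lambda_j$ on $S$ and $|R_j'\theta|\le\lambda_j$ on $T$. Thus
$$|S|\min_S\lambda_j^2\le9\kappa\|\theta\|^2,\qquad 16\omega^2\kappa\|\theta\|^2\le16q\max_T\lambda_j^2,$$
and so
$$|S|\,\omega^2\Big(\frac{\min_S\lambda_j}{\max_T\lambda_j}\Big)^2\le9q. \tag{A.6}$$

For (i), take $p=\lceil d\kappa^{-1/2}\rceil$ and $\omega=\kappa^{-1/4}$, so that $\|R\|\le1$ for small $\kappa$. Put $\mu^2=(4-\epsilon)\log(1/\kappa)$. A true covariate has $|z_j|\le\mu/2$, and a null one has $|z_j|>\mu/2$, each with probability at least $\kappa^{1/2-\epsilon/8+o(1)}$. Let $S$ consist of the former, and choose $T$ from the latter. Since $q=O\{d\log(1/\kappa)\}$, this choice is possible with probability tending to one. For ordered penalties, the left side of (A.6) is then at least $d\kappa^{-\epsilon/8+o(1)}$ with probability tending to one. This contradicts (A.6).

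For (ii), take $p=C_1d$, with the integer constant $C_1$ so large that $p-d\ge64q$. Take $\omega=c_1\kappa^{-1/2}$, with $c_1$ so small that $\|R\|\le1$. Put $\mu^2=c/\kappa$. With probability tending to one, at least $d/2$ true covariates have $|z_j|\le2\mu$, and at least $16q$ null ones have $|z_j|>1$. Use these for $S$ and $T$. For reciprocal penalties, (A.6) gives $dc_1^2/(8c)\le9q$. Since $q=O(d)$, this fails when $c$ is small. ∎

**Proof of Theorem 4.** Take a uniquely satisfiable 3-CNF formula with $m$ clauses. Divide the clauses into $d$ groups of size at most $\lceil m/d\rceil$. Put $p_0=d\,2^{3\lceil m/d\rceil}$ and $\kappa=p_0^{-2}$.

We define a matrix $W$ with entries in $\{0,\pm1\}$ and a target vector $u$. There is one column for each pair consisting of a group and an assignment to its variables that satisfies its clauses. There are at most $p_0$ such columns, and we add zero columns to reach $p=\kappa^{-b}$. The rows are of two kinds.

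- For each group, one row indicates the columns of that group. Its target is 1.
- For each variable and each two successive groups containing it, one row records the value of the variable on the columns of the first group, and minus its value on those of the second. Its target is 0.

There are $q\le d+3m$ rows. A real solution of $Wv=u$ with at most $d$ nonzero entries must use exactly one column from each group, with coefficient 1. The rows of the second kind force these local assignments to agree. Hence the only such solution is $v=\mathbf 1_{\mathcal A}$, where $\mathcal A$ encodes the satisfying assignment.

If $|U|\le d$ and $U\ne\mathcal A$, then $u$ lies outside the span of $W_U$. Choose a basis among the columns in $U$. The squared distance from $u$ to their span is a ratio of two Gram determinants. The numerator is a positive integer, and the denominator is at most $q^d$ by Hadamard's inequality. With $R=W/\lceil\sqrt{p_0q}\rceil$, we have $\|R\|\le1$ and
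$$\|(I-P_U)\gamma^0\|^2\ge\frac{a^2}{4p_0q^{d+1}}\ge\kappa da^2$$
for large $m$, because $q=O(\log p_0)$ for fixed $d$. Thus (M) holds. Both $R$ and $\gamma^0=au/\lceil\sqrt{p_0q}\rceil$ can be computed without knowing $\mathcal A$.

Suppose that the selector in the theorem exists. Give it $R$, $\gamma^0$, and a validation sample in which the $y_i$ and all coordinates of the $\mathbf x_i$ are independent standard normals. The Kullback-Leibler divergence of the true validation law from this one is
$$D=-\tfrac n2\log(1-da^2)\le nda^2\le cd\log(1/\kappa).$$
Let $\pi$ be the probability that the selector returns $\mathcal A$ on the artificial sample. Under the true law this probability is at least $1/2$, so the data processing inequality gives $D\ge\frac12\log(1/\pi)-\log2$. Thus $\pi\ge\kappa^{2cd}/4$.

Repeat the run $\lceil4\kappa^{-2cd}\rceil$ times, checking each output against the formula. This finds the assignment with probability at least $1/2$. For large $d$, the $p^{O(1)}$ cost of preparing an input is $O(\kappa^{-cd})$. The total time is then $O(\kappa^{-3cd})=O(2^{18cm})$. Taking $c=c_0/18$ contradicts (H1). ∎

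**Proof of Theorem 5.** Choose an integer $k$ with $\epsilon(k+3)\ge5$. Put $l=\lceil(1-\phi-\epsilon)(k+3)\rceil$ and $K=2(k+2)$. Then $\phi(k+3)\le k-l-1$. For an integer $Q\to\infty$, set
$$r=Q^l,\qquad M=Q^{k-l},\qquad p_0=rM,\qquad q_0=lKd,\qquad \kappa=Q^{-(k+3)}.$$
The planted $d$-SUM modulus is $r^{Kd}=Q^{q_0}$, and
$$na^2\le2\log(M/Q). \tag{A.7}$$
We use the selector to solve a given instance of planted $d$-SUM.

*Step 1: the validation sample.* Draw $\mathbf y\in\mathbb R^n$ and covariate columns $X_1,\ldots,X_p$ independently from $N(0,I_n)$. Divide the first $p_0$ indices into $r$ groups of size $M$. From each group choose one representative, with probabilities proportional to
$$L_j=\exp(aX_j'\mathbf y-a^2\|\mathbf y\|^2/2).$$
Let $\mathcal A$ be the set of representatives of the groups indexed by the unknown set $J$. We claim that, up to $o(1)$ in total variation, the sample follows (2.1) with $\beta^0=a\mathbf 1_{\mathcal A}$.

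Condition on $\mathbf y$ and $J$. In a group indexed by $J$, the representative $j$ and the columns have joint density $L_j/\sum_iL_i$ relative to counting measure and the null law. If instead $j$ were uniform and $X_j\sim N(a\mathbf y,I_n)$, this density would be $L_j/M$. The total variation distance between the two laws is
$$\tfrac12E\Big|M^{-1}\sum_iL_i-1\Big|.$$
We bound it by truncation, as in Chatterjee and Diaconis (2018). The average of $L_i1\{L_i\le M/\sqrt Q\}$ has variance at most $Q^{-1/2}$. With $\hat\mu=a\|\mathbf y\|$ and $Z$ standard normal, the omitted part has mean
$$\Pr\{\hat\mu Z+\hat\mu^2/2>\log(M/\sqrt Q)\mid\mathbf y\}.$$
Since $\|\mathbf y\|^2/n\to_p1$, (A.7) gives $\log(M/\sqrt Q)-\hat\mu^2/2\ge\{1/2-o_p(1)\}\log Q$, whereas $\hat\mu=O_p(\sqrt{\log Q})$. So this mean tends to zero in probability, and the expected distance is $o(1)$.

There are only $d$ groups indexed by $J$, and all other columns have exactly the null law. Up to $o(1)$, then, $\mathcal A$ is independent of $\mathbf y$, and the rows $\mathbf x_i$ are independent $N(\beta^0y_i,I)$ given $(\mathcal A,\mathbf y)$. In (2.1) their conditional covariance is $I-\beta^0\beta^{0\prime}$. The resulting Kullback-Leibler divergence is at most $nd^2a^4/2\to0$. This proves the claim.

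*Step 2: the surrogates.* Assign $\xi_i$ to the representative of group $i$, and assign fresh uniform residues to the other indices up to $p_0$. Let column $j$ of the $q_0\times p_0$ matrix $W$ contain the base-$Q$ digits of the residue at $j$. Its entries are independent and uniform on $\{0,\ldots,Q-1\}$. Moreover, $W$ is independent of $\mathcal A$ and the validation sample jointly. Put
$$R=\mathrm{diag}\big(W/\lceil Q\sqrt{p_0q_0}\rceil,\ I_{p-p_0}\big),$$
so that $\|R\|\le1$.

Consider a subspace of $\mathbb R^{q_0}$ of dimension below $2d$. Only $O(Q^{2d})$ points of $\{0,\ldots,Q-1\}^{q_0}$ lie within distance 1 of it. Indeed, the unit cubes centred at these points have disjoint interiors. They lie in the product of a ball of radius $O(Q)$ in the subspace and a ball of radius $O(1)$ in its orthogonal complement.

It follows that the probability that some column of $W$ is within distance 1 of the span of $2d-1$ others is
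$$O(p_0^{2d}Q^{2d-q_0})=O(Q^{2(k+1)d-q_0})=o(1).$$
Outside this event, $\|Wv\|\ge\max_j|v_j|\ge\|v\|/\sqrt{2d}$ for every $v$ with at most $2d$ nonzero entries. Condition (E) follows, since $(8dq_0Q^2p_0)^{-1}\ge\kappa$ for large $Q$.

*Step 3: recovery of $J$.* It remains to supply $\gamma^0=aR\mathbf 1_{\mathcal A}$. The vector $W\mathbf 1_{\mathcal A}$ is determined by the given residue $\sum_{i\in J}\xi_i$ and by the $q_0$ carries in the base-$Q$ addition, each in $\{0,\ldots,d-1\}$. Following a standard device (Abboud, Lewi and Williams (2014)), we try all $d^{q_0}$ patterns of carries. Their number does not depend on $Q$. For each pattern, run the selector up to its time bound, and accept an output consisting of $d$ representatives whose residues have the required sum.

By Steps 1 and 2, the run with the correct carries returns $\mathcal A$ with probability at least $1/2-o(1)$. A $d$-subset other than $J$ has the required sum with probability at most $r^d/r^{Kd}=o(1)$. So we recover $J$ with probability at least $1/2-o(1)$.

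The selector takes time $O(r^{c_Kd})$, because $\kappa^{-(1-\phi-\epsilon)}\le r$. For large $d$, so does the remaining $p^{O(1)}$ work. This holds for infinitely many $r$, which contradicts (H2). ∎

## References

Abboud, A., Lewi, K. and Williams, R. (2014). Losing weight by gaining edges. *Proc. European Symposium on Algorithms*.

Agrawal, S., Saha, S., Schwartzbach, N. I., Vanukuri, A. and Vasudevan, P. N. (2024). $k$-SUM in the sparse regime. *Proc. CRYPTO*.

Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. *Adv. Neural Inf. Process. Syst.* **37**.

Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of unique $k$-SAT: An isolation lemma for $k$-CNFs. *J. Comput. System Sci.* **74**, 386-393.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

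Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

Chen, Y. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *J. Roy. Statist. Soc. Ser. B* **62**, 449-460.

Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proc. International Conference on Machine Learning*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317-366. North-Holland, Amsterdam.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *Proc. Conference on Learning Theory*.

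Friedlander, M. P., Mansour, H., Saab, R. and Yilmaz, Ö. (2012). Recovering compressively sampled signals using partial support information. *IEEE Trans. Inform. Theory* **58**, 1122-1134.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25**, 569-590.

Har-Peled, S., Indyk, P. and Mahabadi, S. (2018). Approximate sparse linear regression. *Proc. ICALP*.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63**, 512-530.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

Leng, C. and Leung, D. H.-Y. (2011). Model selection in validation sampling: An asymptotic likelihood-based LASSO approach. *Statist. Sinica* **21**, 659-678.

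Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* **40**, 1637-1664.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24**, 227-234.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728-5741.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices. *IEEE Trans. Inform. Theory* **56**, 2967-2979.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. Conference on Learning Theory*.

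Zou, H. (2006). The adaptive LASSO and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
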